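# A short proof of consistency for spline estimates of nonlinear principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goia and Salinelli proved the consistency of spline estimates of the nonlinear principal components of a random variable whose density, on a bounded interval, is bounded away from zero and infinity. We derive their theorem from an integration by parts and an induction on the index of the component. For splines of fixed degree $d\ge2$ on $k$ intervals of comparable lengths and an i.i.d. sample of size $n$, the proof needs only $k\to\infty$ and $k^2/n\to0$. Their smoothness hypothesis is not used. Under that hypothesis, a separate argument improves their rate of convergence, giving $n^{-1/2}$ for suitable $d$ and $k$.

*MSC:* Primary 62G05; secondary 62G20; 47A75

*Keywords:* Chernoff–Poincaré inequality; Kolmogorov distance; Nonlinear principal components; Rayleigh–Ritz method; Spline estimates

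## 1. Introduction

The nonlinear principal components (NLPCs) of a real random variable $X$, introduced by Salinelli [17], are the successive uncorrelated transformations $u(X)$ of largest variance under the constraint $\mathbb E[u'(X)^2]=1$. The variance of the first one is the best constant in the Chernoff–Poincaré inequality. Goia and Salinelli [9] estimate NLPCs by solving the empirical version of this problem over a space of splines. Their main asymptotic result, Theorem 4.1 of [9], says that the estimates exist and are unique with probability tending to one, and that they are consistent.

The proof in [9] passes through an intermediate spline problem with known density. Both spline problems are written in centered B-spline bases and compared by means of six estimates for random matrices, one of them for inverse square roots. The argument also relies on the Rayleigh–Ritz theory of Pierce and Varga [14], matrix bounds of Burman [3] and Cardot [5], an eigenvector perturbation lemma of Bosq [2] and, for uniqueness, a theorem of Okamoto [13].

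We know of no other proof of this theorem, although related estimates have been studied. Chen, Hansen and Scheinkman [6] propose a sieve method for diffusions. The Poincaré constant is estimated by polynomials in [10] and by a regularized kernel method in [15]. Cabannes and Bach [4] give operator-norm bounds for general empirical Galerkin schemes, in terms of the inverse Galerkin matrix and of projection errors.

The proof given here works directly with the maximization problem and has two steps. First, an integration by parts compares the empirical and population quadratic forms on all splines at once. The error is of order $k\Delta_n$, where $k$ is the number of knot intervals and $\Delta_n$ is the Kolmogorov distance between the empirical and true distributions. Second, a test spline shows that the empirical maximum is nearly as large as the true one, and the gap between consecutive variances then forces *every* maximizer to be close to the true transformation. Uniqueness follows from this last fact.

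No basis, matrix, intermediate problem or spectral perturbation theorem is needed. Beyond elementary analysis, we quote only Jackson's theorem for splines and the Dvoretzky–Kiefer–Wolfowitz inequality.

The ingredients have precedents. The integration by parts is Koksma's inequality [11], and the condition $k\Delta_n\to0$ is used for regression splines by Zhou, Shen and Wolfe [19]. The induction follows the pattern of Silverman's consistency proof for smoothed functional principal components [18]. For the rate, we treat the sample as a quadrature rule, in the spirit of Banerjee and Osborn [1], and use the Aubin–Nitsche duality argument (see [7]).

Section 2 contains the definitions and Section 3 the statements. Section 4 proves the theorem of Goia and Salinelli under weaker hypotheses. Section 5, which is not needed for that theorem, gives the improvement of the rate asked for in Remark 4.1 of [9].

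## 2. Notation and definitions

Throughout, $X$ takes values in a bounded interval $D=(a,b)$ and has distribution function $F$ and density $f$, with

$$0<c_1\le f\le c_2\quad\text{on }D.\tag{1}$$

We write

$$\langle u,v\rangle_0=\mathbb E[u(X)v(X)],\qquad \langle u,v\rangle_1=\mathbb E[u'(X)v'(X)],$$

with associated (semi)norms $\|\cdot\|_0$ and $\|\cdot\|_1$, and we put $\|u\|_2=\|u''\|_0$. The letter $C$ denotes constants that do not depend on the sample, on $k$, or on the functions to which an inequality is applied.

Let $W$, denoted $\dot W^{1,2}_X$ in [9], be the space of absolutely continuous functions $u$ on $\overline D$ with $\mathbb E[u(X)]=0$ and $\|u\|_1<\infty$. It is a Hilbert space for $\langle\cdot,\cdot\rangle_1$. Every $u\in W$ vanishes somewhere, so

$$\|u\|_0\le\|u\|_\infty\le\int_D|u'|\le C\|u\|_1.\tag{2}$$

**Definition 2.1.** *The $j$th NLPC transformation $\varphi_j$ is a maximizer in*

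$$\lambda_j=\max\big\{\|u\|_0^2:\ u\in W,\ \|u\|_1=1,\ \langle u,\varphi_h\rangle_0=0\text{ for }h<j\big\}.$$

The maxima are attained, because weakly convergent sequences in $W$ converge uniformly by the Arzelà–Ascoli theorem. Clearly $\lambda_1\ge\lambda_2\ge\dots>0$. The Euler equation is

$$\langle\varphi_j,v\rangle_0=\lambda_j\langle\varphi_j,v\rangle_1,\qquad v\in W.\tag{3}$$

Indeed, if $v$ satisfies the orthogonality constraints, (3) is the first variation of $\|u\|_0^2/\|u\|_1^2$ at $\varphi_j$. If $v=\varphi_h$ with $h<j$, both sides vanish, by the constraint and by (3) for the index $h$. In particular, orthogonality to $\varphi_j$ has the same meaning for the two inner products.

For $u\in W$, define $Gu\in W$ by

$$(Gu)'(x)=-\frac1{f(x)}\int_a^x uf.\tag{4}$$

Since $u$ is centered, integration by parts gives $\langle Gu,v\rangle_1=\langle u,v\rangle_0$ for $v\in W$. Thus (3) says that $G\varphi_j=\lambda_j\varphi_j$.

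## 3. Spline estimates and their asymptotic properties

Fix $d\ge2$. Given knots $a=x_0<\dots<x_k=b$, let $\mathcal S_{k,d}$ be the $(k+d)$-dimensional space of $C^{d-1}$ functions that are polynomials of degree at most $d$ between consecutive knots. We assume that, for fixed positive constants $c_3$ and $c_4$,

$$c_3/k\le x_i-x_{i-1}\le c_4/k,\qquad 1\le i\le k.\tag{5}$$

Let $X_1,\dots,X_n$ be i.i.d. copies of $X$, with empirical distribution function $F_n$, and put

$$P_n[g]=\frac1n\sum_{i=1}^n g(X_i),\qquad \Delta_n=\sup_x|F_n(x)-F(x)|.$$

**Definition 3.1** (see [9], Definition 4.1). *The estimates $\widehat\lambda_j$ and $\widehat\varphi_j$ are the maximum and a maximizer in*

$$\max\left\{\frac{P_n[u^2]}{P_n[u'^2]}:\ 0\ne u\in\mathcal S_{k,d},\ P_n[u]=0,\ P_n[u\widehat\varphi_h]=0\text{ for }h<j\right\}.\tag{6}$$

The quotient is homogeneous, so uniqueness always means uniqueness up to a scalar factor. We normalize by $P_n[(\widehat\varphi_j')^2]=1$, as in [9], and choose the sign so that $\langle\widehat\varphi_j,\varphi_j\rangle_1\ge0$.

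**Theorem 3.1.** *Assume (1) and (5), fix $j\ge1$ and $d\ge2$, and let $k=k(n)\to\infty$ with $k^2/n\to0$. Then:*

(a) *with probability tending to one, problem (6) has a unique solution for each of the indices $1,\dots,j$;*

(b) *$|\widehat\lambda_j-\lambda_j|$, $\|\widehat\varphi_j-\varphi_j\|_0$ and $\|\widehat\varphi_j-\varphi_j\|_1$ tend to zero in probability.*

This contains Theorem 4.1 of [9], where $k\to\infty$ is understood. That theorem further assumes equispaced knots, transformations of Hölder smoothness $\beta>3$, degree $d\ge\beta$, and $k\le n^{(1-\delta)/(2\beta+5)}$ for some $0<\delta<1$.

Smoothness matters only for the rate. The next result uses the smoothness hypothesis (H3) of [9] for the first and the $j$th transformations.

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that $\varphi_1,\varphi_j\in C^m(\overline D)$ for some $m\ge3$, with $m$th derivatives Hölder continuous of order $\alpha\in(0,1]$. Let $\beta=m+\alpha$ and $d\ge\beta$. Then*

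$$|\widehat\lambda_j-\lambda_j|+\|\widehat\varphi_j-\varphi_j\|_0=\mathrm O_P\big(k^{-\beta}+n^{-1/2}+k^2/n\big).$$

*In particular, the error is $\mathrm O_P(n^{-1/2})$ when $n^{1/(2\beta)}\le k\le n^{1/4}$.*

**Remark 3.1.** Theorem 3.2 implies the bound $\mathrm O(k^{-\beta})+\mathrm o_P(k^{5/2}n^{-(1-\delta)/2})$ obtained by combining Theorems 7.1 and 7.2 of [9]. For $k\sim n^{1/(4\beta+1)}$ it gives the rate $n^{-\beta/(4\beta+1)}$ of Remark 4.1 there.

## 4. Proof of consistency

It is convenient to center splines under the true law. Let $S=\mathcal S_{k,d}\cap W$, let $\Pi$ be the orthogonal projection of $W$ onto $S$, and set

$$[u,v]_0=P_n[uv]-P_n[u]P_n[v],\qquad [u,v]_1=P_n[u'v'].$$

The map $u\mapsto u-P_n[u]$ is a linear bijection from $S$ onto the splines of empirical mean zero. Hence $\widehat\varphi_j=\psi_j-P_n[\psi_j]$, where $\psi_j$ maximizes $[u,u]_0/[u,u]_1$ over the nonzero elements of

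$$S_j=\{u\in S:\ [u,\psi_h]_0=0\text{ for }h<j\}.$$

The normalization gives $[\psi_j,\psi_j]_1=1$ and $[\psi_j,\psi_j]_0=\widehat\lambda_j$.

We use two classical facts.

(P1) *Jackson's theorem* ([8], Theorem XII.6, applied to $u'$). If $u\in C^r(\overline D)$ with $1\le r\le d$, then some $s\in S$ satisfies $\|u'-s'\|_\infty\le Ck^{1-r}\omega(u^{(r)};1/k)$, where $\omega$ is the modulus of continuity.

(P2) *The Dvoretzky–Kiefer–Wolfowitz inequality* [12]. For $t>0$, $\mathbb P(\Delta_n>t)\le2e^{-2nt^2}$.

Since $C^1$ functions are dense in $W$, (P1) implies that $\|\Pi u-u\|_1\to0$ as $k\to\infty$, for every $u\in W$.

The first lemma is the classical simplicity of Sturm–Liouville eigenvalues (compare [16], Theorem 2).

**Lemma 4.1.** *For every $j$, $\lambda_j>\lambda_{j+1}$.*

**Proof.** Otherwise some nonzero combination $u$ of $\varphi_j$ and $\varphi_{j+1}$ satisfies $Gu=\lambda_ju$ and $u(a)=0$. By (4) and (1), $|u(x)|\le\int_a^x|u'|\le C\int_a^x|u|$. Gronwall's inequality gives $u=0$, a contradiction. □

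**Lemma 4.2.** *For every sample and all $u,v\in S$,*

$$|P_n[u]|\le C\Delta_n\|u\|_1,\qquad \big|[u,v]_0-\langle u,v\rangle_0\big|\le C\Delta_n\|u\|_1\|v\|_1,\tag{7}$$

$$\big|[u,v]_1-\langle u,v\rangle_1\big|\le C\Delta_n\big(\|u\|_2\|v\|_1+\|u\|_1\|v\|_2\big)\le Ck\Delta_n\|u\|_1\|v\|_1.\tag{8}$$

**Proof.** For absolutely continuous $g$, integration by parts gives

$$\big|P_n[g]-\mathbb E[g(X)]\big|=\Big|\int_D(F_n-F)g'\Big|\le\Delta_n\int_D|g'|.$$

Taking $g=u$ and $g=uv$, and using (2) and $\Delta_n\le1$, we get (7). Since $d\ge2$, we may also take $g=u'v'$. The Cauchy–Schwarz inequality and (1) then give the first bound in (8).

Polynomials $p$ of degree less than $d$ form a finite-dimensional space, so they satisfy $\int_0^1p'^2\le C\int_0^1p^2$. Rescale this inequality to each knot interval, apply it to $u'$ and sum. By (1) and (5),

$$\|u\|_2\le Ck\|u\|_1,\qquad u\in S,\tag{9}$$

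which gives the second bound in (8). □

**Proof of Theorem 3.1.** Consider any deterministic sequence of samples and knot sets along which

$$\varepsilon:=1/k+k\Delta_n\to0.$$

By Lemma 4.2, for $u,v\in S$ that remain bounded in $W$,

$$[u,v]_0=\langle u,v\rangle_0+\mathrm o(1),\qquad [u,v]_1=\langle u,v\rangle_1+\mathrm o(1).\tag{10}$$

By (8), eventually $[u,u]_1\ge\frac12\|u\|_1^2$ on $S$. Eventually also $\dim S\ge j$, so the first $j$ maxima are attained, by compactness in finite dimension. The maximizers are bounded in $W$, and (10) gives $\|\psi_h\|_1\to1$.

We prove by induction on $j$ that, *for every choice of the maximizers*, $\widehat\lambda_j\to\lambda_j$ and $\psi_j\to\varphi_j$ in $W$. Assume this for all $h<j$; for $j=1$ nothing is assumed.

*Lower bound.* Since $[\psi_h,\psi_i]_0=\widehat\lambda_h\delta_{hi}$, the spline

$$s=\Pi\varphi_j-\sum_{h<j}\widehat\lambda_h^{-1}\,[\Pi\varphi_j,\psi_h]_0\,\psi_h$$

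belongs to $S_j$. The coefficients in the sum tend to $\lambda_h^{-1}\langle\varphi_j,\varphi_h\rangle_0=0$, so $s\to\varphi_j$ in $W$. By (10),

$$\widehat\lambda_j\ge\frac{[s,s]_0}{[s,s]_1}=\lambda_j+\mathrm o(1).\tag{11}$$

*Upper bound.* Write $\psi_j=\sum_{h\le j}\gamma_h\varphi_h+w$, with $w$ orthogonal to $\varphi_1,\dots,\varphi_j$. For $h<j$,

$$\lambda_h\gamma_h=\langle\psi_j,\varphi_h\rangle_0=[\psi_j,\psi_h]_0+\mathrm o(1)=\mathrm o(1).$$

Hence $\gamma_j^2+\|w\|_1^2\to1$. Definition 2.1 gives $\|w\|_0^2\le\lambda_{j+1}\|w\|_1^2$, so by (10)

$$\widehat\lambda_j=\lambda_j\gamma_j^2+\|w\|_0^2+\mathrm o(1)\le\lambda_j-(\lambda_j-\lambda_{j+1})\|w\|_1^2+\mathrm o(1).\tag{12}$$

By Lemma 4.1, (11) and (12) force $\widehat\lambda_j\to\lambda_j$ and $\|w\|_1\to0$. As $\gamma_j\ge0$, it follows that $\gamma_j\to1$ and $\psi_j\to\varphi_j$. This completes the induction. By (2) and (7), $\widehat\varphi_j-\varphi_j$ tends to zero in both $\|\cdot\|_0$ and $\|\cdot\|_1$.

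*Uniqueness.* The maximizers, together with $0$, are the zeros of the nonnegative quadratic form $\widehat\lambda_j[u,u]_1-[u,u]_0$ on $S_j$, so they form a linear space. If its dimension exceeded one infinitely often, we could choose $\psi_j$ with $\gamma_j=0$ infinitely often, contradicting $\gamma_j\to1$. The same applies to each smaller index.

The sequence was arbitrary. Hence, for each $\eta>0$, there is $\varepsilon_0>0$ such that $\varepsilon\le\varepsilon_0$ guarantees existence, uniqueness and errors at most $\eta$. By (P2), $\mathbb P(\varepsilon\le\varepsilon_0)\to1$ when $k\to\infty$ and $k^2/n\to0$. □

## 5. Proof of the rate of convergence

The hypothesis of Theorem 3.2 concerns the transformations, so we first extract from it some regularity of the density.

**Lemma 5.1.** *If $\varphi_1\in C^3(\overline D)$, then $f$ has a Lipschitz version.*

**Proof.** For $u\in W$ we have $2\|u\|_0^2=\mathbb E[(u(X_1)-u(X_2))^2]$. Therefore the centered primitive $\varphi$ of $|\varphi_1'|$ also attains $\lambda_1$, and $\varphi=\pm\varphi_1$ by Lemma 4.1. It is nondecreasing, with $\varphi(a)<0<\varphi(b)$. Put

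$$p(x)=-\frac1{\lambda_1}\int_a^x\varphi f=\frac1{\lambda_1}\int_x^b\varphi f,\qquad \ell(x)=\min(x-a,b-x).$$

Using the first expression where $\varphi\le0$ and the second where $\varphi>0$, we see that $p/\ell$ lies between two positive constants on $D$. By (4), $f\varphi'=p$ almost everywhere, so the continuous function $\varphi'/\ell$ also lies between two positive constants.

Thus $p/\varphi'$ is a continuous version of $f$ on $D$. For this version $p\in C^1(D)$, hence $f\in C^1(D)$, and

$$(\log f)'=-g/\varphi',\qquad g=\varphi''+\varphi/\lambda_1\in C^1(\overline D).$$

If $g$ were nonzero at an endpoint, then near that endpoint $(\log f)'$ would have constant sign and size comparable to $1/\ell$. This would make $\log f$ unbounded, contrary to (1). So $g(a)=g(b)=0$. Hence $|g|\le C\ell$, and $f'$ is bounded. □

**Lemma 5.2.** *If $f$ is Lipschitz, then for all $u\in W$,*

$$\|Gu\|_1+k\|Gu-\Pi Gu\|_1+\|\Pi Gu\|_2\le C\|u\|_0,\tag{13}$$

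$$\|u-\Pi u\|_0\le Ck^{-1}\|u-\Pi u\|_1.\tag{14}$$

**Proof.** Let $v=Gu$. By (4), $\|v\|_1+\|v\|_2\le C\|u\|_0$.

We approximate $v'$ by Schoenberg's method. Let $B_i$ be the B-splines of degree $d-1$ on $\overline D$. They are nonnegative and sum to one, their supports have length at most $C/k$, at most $d$ of them are nonzero on each knot interval, and $|B_i'|\le Ck$ (see [8]). Choose $t_i\in\overline D$ in the support of $B_i$, and define $s\in S$ by $s'=\sum_iv'(t_i)B_i$. Away from the knots,

$$s'(x)-v'(x)=\sum_i\big(v'(t_i)-v'(x)\big)B_i(x),\qquad s''(x)=\sum_i\big(v'(t_i)-v'(x)\big)B_i'(x).$$

So both $k|s'(x)-v'(x)|$ and $|s''(x)|$ are at most $Ck\int_{t\in D,\,|t-x|\le C/k}|v''(t)|\,dt$. Young's convolution inequality gives

$$k\|v-s\|_1+\|s\|_2\le C\|v\|_2.$$

Now $\|v-\Pi v\|_1\le\|v-s\|_1$, and (9) gives $\|\Pi v-s\|_2=\|\Pi(v-s)\|_2\le Ck\|v-s\|_1$. This proves (13).

The function $w=u-\Pi u$ is orthogonal to $S$ in $W$. By (13),

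$$\|w\|_0^2=\langle Gw-\Pi Gw,w\rangle_1\le Ck^{-1}\|w\|_0\|w\|_1,$$

which proves (14). □

**Proof of Theorem 3.2.** Write $\varphi,\psi,\lambda,\mu$ for $\varphi_j,\psi_j,\lambda_j,\widehat\lambda_j$, and put $e=\psi-\varphi$ and $\gamma_h=\langle\psi,\varphi_h\rangle_1$. By Section 4, when $\varepsilon$ is small enough we have $\|\psi\|_1\le2$, $\gamma_j\ge\frac12$, $\lambda/2\le\mu\le2\lambda$, and $|\mu-\lambda_h|\ge1/C$ for all $h\ne j$. We work on this event, whose probability tends to one. We bound the residual $\rho=G\psi-\mu\psi$ and then deduce a bound on the error.

*The projected residual.* Let $z=\Pi\rho=\Pi G\psi-\mu\psi$. For $v\in S$,

$$\langle z,v\rangle_1=\langle\psi,v\rangle_0-\mu\langle\psi,v\rangle_1.$$

The argument for (3) shows that $[\psi,v]_0-\mu[\psi,v]_1=0$. Subtracting and applying Lemma 4.2, we obtain

$$|\langle z,v\rangle_1|\le C\Delta_n\big((1+\|\psi\|_2)\|v\|_1+\|v\|_2\big).\tag{15}$$

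Taking $v=z$ and using (9) gives $\|z\|_1\le Ck\Delta_n$. Since $\mu\psi=\Pi G\psi-z$, (13) and (9) then give $\|\psi\|_2\le C(1+k^2\Delta_n)$.

Next take $v=\Pi Gz$ in (15). The left side is $\|z\|_0^2$, and $\|v\|_1+\|v\|_2\le C\|z\|_0$ by (13). Therefore

$$\|z\|_0\le C(\Delta_n+k^2\Delta_n^2).$$

*The full residual.* We have $\rho=z+\lambda(\varphi-\Pi\varphi)+(Ge-\Pi Ge)$, and (P1) with $r=m$ gives $\|\varphi-\Pi\varphi\|_1\le Ck^{1-\beta}$. By (13) and (14),

$$\|\rho\|_0\le C\big(\Delta_n+k^2\Delta_n^2+k^{-\beta}+k^{-2}\|e\|_0\big).\tag{16}$$

*The error.* The orthonormal sequence $(\varphi_h)$ tends to zero weakly in $W$, hence uniformly, so $\lambda_h\to0$. For $u\in W$, the remainder after $N$ terms of its expansion in the $\varphi_h$ has squared $\|\cdot\|_0$ norm at most $\lambda_{N+1}\|u\|_1^2$. Hence $\|u\|_0^2=\sum_h\lambda_h\langle u,\varphi_h\rangle_1^2$. Since $\langle\rho,\varphi_h\rangle_1=(\lambda_h-\mu)\gamma_h$, we get

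$$\|\rho\|_0^2=\sum_h\lambda_h(\lambda_h-\mu)^2\gamma_h^2\ge C^{-1}\big(|\lambda-\mu|^2+\|\psi-\gamma_j\varphi\|_0^2\big).$$

Moreover, by (7),

$$\mu=[\psi,\psi]_0=\lambda\gamma_j^2+\|\psi-\gamma_j\varphi\|_0^2+\mathrm O(\Delta_n).$$

As $\|\psi-\gamma_j\varphi\|_0$ is bounded, these two relations give $|\gamma_j-1|\le|\gamma_j^2-1|\le C(\|\rho\|_0+\Delta_n)$, and therefore

$$|\mu-\lambda|+\|e\|_0\le C(\|\rho\|_0+\Delta_n).$$

Insert (16). For large $k$ the term $Ck^{-2}\|e\|_0$ is absorbed by the left side. Since $|P_n[\psi]|\le C\Delta_n$, we conclude that

$$|\widehat\lambda_j-\lambda_j|+\|\widehat\varphi_j-\varphi_j\|_0\le C\big(k^{-\beta}+\Delta_n+k^2\Delta_n^2\big).$$

By (P2), $\Delta_n=\mathrm O_P(n^{-1/2})$, and the theorem follows. □
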